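# Solving Strongly Convex and Smooth Stackelberg Games Without Paying for the Leader's Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader who has no model of the follower must learn by playing actions and observing responses. Existing methods need a number of responses that grows with the dimension $n$ of the leader's action, even when the follower's action has a much smaller dimension $m$. We determine when this can be avoided in the strongly convex and smooth games of Li and Han. If their bounded sensitivity condition holds and the leader's cost is strongly convex in her own action, the number of responses can be made independent of $n$. If either hypothesis is removed, $\Omega(n)$ responses are needed already for $m=1$. For fixed problem constants and large $n$, reducing the distance to the optimum from $R$ to $\tau$ with $\varepsilon$-inexact best responses takes
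$$\Theta\big(m\log(R/\tau)\big)+2^{\Theta(m)}\varepsilon^2/\tau^2$$
responses for a randomized leader, unless $R/\tau$ is doubly exponential in $m$. A deterministic leader needs $2^{\Theta(m)}\log(R/\tau)$ responses. A count polynomial in $m$ therefore requires both a leader who randomizes and a follower who is exponentially accurate.

## I. Introduction

In a Stackelberg game, a leader commits to an action and a follower answers with the action that is best for him. The two action spaces often differ greatly in size. A utility may set thousands of prices and observe a few aggregate demands, and a robot may plan a whole trajectory while its human partner moves a single joystick. The scarce resource in such tasks is interaction with the follower, since the leader can study her own cost offline.

Algorithms that do not model the follower pay for the dimension $n$ of the leader's action. For example, Li and Han [1] estimate a gradient from inexact best responses along a positive basis, which takes at least $n+1$ responses per iteration. They prove linear convergence to a neighborhood of the optimum under a condition that they call *bounded sensitivity*. Maheshwari et al. [2] and Fischer and Paccagnan [3] probe along random directions and treat more general costs, but their guarantees also grow with $n$. Alternating best responses avoid this cost when the players are so weakly coupled that the iteration is a contraction, as in performative prediction [4].

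In zeroth-order optimization, the dependence on $n$ can be reduced under sparsity [5], [6], for objectives with few latent variables [7], [8], or when the Hessian has small trace [9]. Peng et al. [10] recently showed, for nonconvex objectives, that fully exploiting a small trace requires randomization. None of these structures is assumed in [1], where the objective is strongly convex in all $n$ directions and its minimizer need not be sparse.

We ask whether the leader can pay for the *follower's* dimension $m$ instead. The Jacobian of the best response has rank at most $m$, but this alone is useless because its row space is unknown. The answer turns on bounded sensitivity, which was introduced in [1] for a different purpose, namely to control the error of a gradient estimate.

*Contribution.* We add one hypothesis to the setting of [1]: the leader's cost is strongly convex in her own action. With the problem constants fixed, we prove the following.

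1. With exact responses, a randomized leader needs $\Theta(\min\{n,m\})$ responses per halving of the error.
2. A deterministic leader needs on the order of $\min\{n,2^{\Theta(m)}\}$ responses per halving.
3. For large $n$, reaching accuracy $\tau$ from $\varepsilon$-inexact responses costs a randomized leader an additional $2^{\Theta(m)}\varepsilon^2/\tau^2$ responses.
4. Without bounded sensitivity, or without the added hypothesis, $\Omega(n)$ responses are needed against a scalar linear follower.

Corollary 1 and Theorem 5 give the precise statements. Our algorithm performs offline computation that is exponential in $m$, and we show that this is also unavoidable.

Several tools are borrowed. Taking a net of a Lipschitz image comes from compressed sensing with generative models [11]. The slope estimator combines a median-of-means sketch [12] with concentration of symmetric differences on the sphere [13]. The lower bounds use resisting oracles and nested perturbations [14], [15], the difficulty of finding a large coordinate deterministically [16], [17], and the hiding of a direction under bounded errors [18]. To our knowledge, the reduction to the follower's dimension, the hard games, and the resulting bounds are new.

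## II. Background: Stackelberg Games

The leader chooses $x\in\mathbb R^n$ and the follower chooses $y\in\mathbb R^m$, with costs $f_1$ and $f_2$. The follower has a unique best response $r(x)=\arg\min_y f_2(x,y)$, and the leader wants to minimize
$$f(x)\triangleq f_1(x,r(x)).$$
She knows $f_1$, which is continuously differentiable, but she knows neither $f_2$ nor $r$. We write $D_1f_1$ and $D_2f_1$ for the partial gradients, so that
$$\nabla f(x)=D_1f_1(x,r(x))+Dr(x)^\top D_2f_1(x,r(x)).\tag{1}$$
The minimizer of $f$ is $x^\star$, and $f^\star=f(x^\star)$.

**Assumption 1.** For every $x$, the maps $D_1f_1(x,\cdot)$ and $D_2f_1(x,\cdot)$ have Lipschitz constants $L_x$ and $L_y$.

**Assumption 2.** The Jacobian $Dr$ exists, has norm at most $R_1$, and is $R_2$-Lipschitz.

**Assumption 3.** The function $f$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 4** (Bounded sensitivity with slack $\sigma\ge0$)**.** For every $x$,
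$$\|D_2f_1(x,r(x))\|\le\kappa\|\nabla f(x)\|+\sigma .$$

**Assumption 5.** For every $y$, the function $f_1(\cdot,y)$ is $\nu$-strongly convex.

All constants other than $\sigma$ are positive. Norms are Euclidean or operator norms, $B(x,t)$ is a closed ball, and $c,C$ denote positive absolute constants.

Assumptions 1–4 with $\sigma=0$ are those of [1], and the slack covers games in which bounded sensitivity holds only approximately. One may take $\sigma=0$ whenever $(x^\star,r(x^\star))$ minimizes $f_1$ in both arguments, as for a leader who can reach zero tracking error. In that case $\|D_2f_1\|^2\le2L_y(f-f^\star)\le(L_y/\mu)\|\nabla f\|^2$. Assumption 5 does not require joint convexity. It gives the leader a unique best reply
$$b(y)\triangleq\arg\min_x f_1(x,y),$$
which she can compute without the follower.

## III. Proposed Framework

Section III-A defines the interaction with the follower. Section III-B builds a finite list of candidate steps, and Section III-C estimates the slope of $f$ along all of them.

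### A. Inexact Best Response

**Definition 1** ([1])**.** An *$\varepsilon$-inexact best response* ($\varepsilon$-IBR) to $x$ is any point of $B(r(x),\varepsilon)$.

In a *query*, the leader plays any $x\in\mathbb R^n$ and observes an $\varepsilon$-IBR. The follower's choice may depend on everything that has happened so far. The leader knows $\varepsilon$, the constants in Assumptions 1–5, and a number $R$ with $f(0)-f^\star\le\mu R^2/2$. She *succeeds* if she outputs a point within distance $\tau$ of $x^\star$.

Define
$$Q=\frac L\mu,\qquad \Lambda=\frac{L_xR_1}{\nu},\qquad M=\big(1+128\Lambda\sqrt Q\big)^m,$$
$$A=2\kappa\sqrt{L\mu}+\frac{\nu}{R_1}+L_yR_1,\qquad \Gamma=\max\Big\{\frac{2^{16}QA}{\mu},\frac1{R_1}\Big\}.$$
None of these depends on $n$ or $R_2$. Numerical constants have not been optimized. The algorithm applies to any accuracy with
$$\max\Big\{\Gamma\varepsilon,\ \frac{32\sqrt Q\,R_1\sigma}{\nu}\Big\}\le\tau\le\frac R2 .\tag{2}$$

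### B. Computing Candidate Steps

Let $x_0=0$ and $t_k=R(1-\frac1{2Q})^{k/2}$. Let $T$ be the first index with $t_T\le\tau$, so that $T\le\lceil4Q\log(R/\tau)\rceil$. In iteration $k<T$, with $t=t_k$, the leader proceeds as follows.

1. She queries $x_k$ and receives $y_k$.
2. She covers $B(y_k,2R_1t)\subset\mathbb R^m$ by balls of radius $\nu t/(32\sqrt Q\,L_x)$ with centers $z_j$. By the usual volume bound, at most $M$ balls are needed.
3. She lets $d_j$ be the projection of $b(z_j)-x_k$ onto $B(0,t)$.
4. She computes estimates $\hat a_j$ of the slopes $\langle\nabla f(x_k),d_j\rangle$.
5. She picks $j$ minimizing $\hat a_j+\frac\mu2\|d_j\|^2$ and sets $x_{k+1}=x_k+d_j/Q$.

The output is $x_T$.

### C. Computing Inexact Slopes

Put $\delta=t/(512Q)$. For a unit vector $\omega$, two queries give
$$\Delta(\omega)=\frac{f_1(x_k+\delta\omega,y^+)-f_1(x_k-\delta\omega,y^-)}{2\delta},$$
where $y^\pm$ are the responses to $x_k\pm\delta\omega$. A zero candidate receives the estimate zero. For the others we use one of two rules.

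*Deterministic rule.* Set $\hat a_j=\|d_j\|\,\Delta(d_j/\|d_j\|)$.

*Randomized rule.* A probe spread over many candidates tests them all at once, but it amplifies the follower's error. We therefore split the candidates into as few blocks as possible, each of size at most
$$\ell_k=\lfloor t^2/(\Gamma\varepsilon)^2\rfloor\ge1 .$$
If $\varepsilon=0$, there is a single block. Let $E$ be the span of a block and $n_E=\dim E$. Draw $p=\lceil2^{18}Q\rceil$ independent uniform unit vectors $\omega_i\in E$, and form
$$\hat g=\frac{n_E}{p}\sum_{i=1}^p\Delta(\omega_i)\,\omega_i .$$
Repeat this $q$ times, where $q$ is the least odd integer above $8\log(MT/\beta)$ and $\beta\le1/3$ is the allowed failure probability. For each $d_j$ in the block, $\hat a_j$ is the median of the $q$ values of $\langle\hat g,d_j\rangle$.

## IV. Main Results

We prove by induction that
$$f(x_k)-f^\star\le\mu t_k^2/2 .\tag{3}$$
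Write $t=t_k$ and $g=\nabla f(x_k)$. By Assumption 3, (3) implies
$$\|x_k-x^\star\|\le t,\qquad\|g\|\le\sqrt{L\mu}\,t.\tag{4}$$
Section IV-A shows that the slopes are accurate, Section IV-B shows that one candidate nearly reaches $x^\star$, and Section IV-C combines the two facts. Assumptions 1–5 and condition (2) hold throughout this section.

### A. Upper Bounding the Error of the Inexact Slopes

**Proposition 1.** *Suppose (3) holds at iteration $k<T$. The deterministic rule gives*
$$|\hat a_j-\langle g,d_j\rangle|\le\mu t^2/16\quad\text{for all }j.\tag{5}$$
*The randomized rule gives (5) with conditional probability at least $1-\beta/T$.*

*Proof.* At a probe $x'=x_k\pm\delta\omega$, (4) gives $\|\nabla f(x')\|\le2\sqrt{L\mu}\,t$. Condition (2) gives $\sigma\le\nu t/R_1$ and $\varepsilon\le R_1t$. By Assumptions 1 and 4, every $\varepsilon$-IBR $y$ to $x'$ satisfies
$$|f_1(x',y)-f(x')|\le(\kappa\|\nabla f(x')\|+\sigma)\varepsilon+L_y\varepsilon^2/2\le At\varepsilon .$$
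Hence $|\Delta(\omega)-\langle g,\omega\rangle|\le|h(\omega)|+At\varepsilon/\delta$, where
$$h(\omega)=\frac{f(x_k+\delta\omega)-f(x_k-\delta\omega)}{2\delta}-\langle g,\omega\rangle .$$
The function $h$ is odd. Its gradient is $\frac12[\nabla f(x_k+\delta\omega)+\nabla f(x_k-\delta\omega)]-g$, which has norm at most $L\delta$ on the unit ball. Our parameters satisfy
$$L\delta=\frac{\mu t}{512},\qquad \sqrt{n_E}\,\frac{At\varepsilon}\delta\le\frac{512QAt}{\Gamma}\le\frac{\mu t}{128}.\tag{6}$$
Since $|h|\le L\delta$, (6) with $n_E=1$ proves the claim for the deterministic rule.

For the randomized rule, condition on the history up to $y_k$ and fix a candidate $d\in E$. Then $|\langle\hat g-g,d\rangle|\le Z_1+Z_2$, where
$$Z_1=\Big|\frac{n_E}p\sum_i\langle g,\omega_i\rangle\langle\omega_i,d\rangle-\langle g,d\rangle\Big|,\qquad Z_2=\frac{n_E}p\sum_i\Big(|h(\omega_i)|+\frac{At\varepsilon}\delta\Big)|\langle\omega_i,d\rangle| .$$
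These variables depend on the $\omega_i$ but not on the follower's choices.

The variable $n_E\langle g,\omega\rangle\langle\omega,d\rangle$ has mean $\langle g,d\rangle$. Its second moment is at most $3\|g\|^2\|d\|^2$, by Cauchy–Schwarz and $\mathbb E\langle z,\omega\rangle^4\le3\|z\|^4/n_E^2$. Thus
$$\mathbb EZ_1\le\sqrt{3/p}\,\|g\|\,t\le\mu t^2/256 .$$
Since $h$ has mean zero, the Poincaré inequality on the sphere gives $\mathbb Eh^2\le L^2\delta^2/(n_E-1)$ when $n_E\ge2$. So $\mathbb Eh^2\le2L^2\delta^2/n_E$ for every $n_E\ge1$. Using $\mathbb E\langle\omega,d\rangle^2\le t^2/n_E$, Cauchy–Schwarz and (6),
$$\mathbb EZ_2\le t\Big(\sqrt2L\delta+\sqrt{n_E}\,\frac{At\varepsilon}\delta\Big)\le\frac{3\mu t^2}{256}.$$
By Markov's inequality, $Z_1+Z_2>\mu t^2/16$ with probability at most $1/4$. The $q$ copies of $Z_1+Z_2$ are independent, so Hoeffding's inequality bounds the probability that the median fails by $e^{-q/8}\le\beta/(MT)$. A union bound over the candidates gives (5). ∎

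### B. Bounded Sensitivity

The next proposition is where $m$ replaces $n$.

**Proposition 2.** *For every $z\in\mathbb R^m$,*
$$\nu\|b(z)-x^\star\|\le L_x\|z-r(x^\star)\|+R_1\sigma .\tag{7}$$
*If (3) holds at iteration $k<T$, some candidate satisfies $\|x_k+d_j-x^\star\|\le t/(16\sqrt Q)$.*

*Proof.* At $x^\star$, Assumption 4 gives $\|D_2f_1\|\le\sigma$. Then (1) gives $\|D_1f_1(x^\star,r(x^\star))\|\le R_1\sigma$. Assumption 5 gives $\nu\|x^\star-b(z)\|\le\|D_1f_1(x^\star,z)\|$, and (7) follows from Assumption 1.

By (4), $\|r(x^\star)-y_k\|\le R_1t+\varepsilon\le2R_1t$. Some $z_j$ is therefore within $\nu t/(32\sqrt Q\,L_x)$ of $r(x^\star)$. By (7) and (2), $\|b(z_j)-x^\star\|\le t/(16\sqrt Q)$. Projecting onto $B(0,t)$ does not increase the distance to $x^\star-x_k$, which lies in that ball. ∎

For $\sigma=0$, inequality (7) says that the Stackelberg solution is also a Nash equilibrium. In particular, $x^\star$ lies in the set $b(\mathbb R^m)$, which the leader knows before any interaction. If $\Lambda<1$, the iteration $x\mapsto b(r(x))$ converges to $x^\star$. For larger $\Lambda$ there may be other Nash equilibria, and $b(\mathbb R^m)$ may bend through exponentially many orthogonal directions. Both happen in Section V.

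### C. Convergence Analysis and Number of Queries

**Theorem 1.** *With the randomized rule, the algorithm achieves $f(x_T)-f^\star\le\mu\tau^2/2$, and hence succeeds, with probability at least $1-\beta$. It makes at most*
$$CQ^2\log\frac{MT}\beta\,\Big(\log\frac R\tau+M\Gamma^2\frac{\varepsilon^2}{\tau^2}\Big)$$
*queries. With the deterministic rule, it always achieves this accuracy and makes at most $(2M+1)T$ queries. If $\varepsilon=0$, then $(n+1)T$ deterministic queries also suffice.*

*Proof.* Inequality (3) holds for $k=0$. Suppose that (3) and (5) hold at iteration $k$. Put $\psi(d)=\langle g,d\rangle+\frac\mu2\|d\|^2$ and $d^\star=x^\star-x_k$. Strong convexity gives $\psi(d^\star)\le f^\star-f(x_k)\le0$, so
$$\|\nabla\psi(d^\star)\|^2=\|g\|^2+2\mu\psi(d^\star)\le\|g\|^2 .$$
The candidate from Proposition 2 therefore satisfies
$$\psi(d_j)\le\psi(d^\star)+\frac{\|g\|t}{16\sqrt Q}+\frac{\mu t^2}{512}\le\psi(d^\star)+\frac{\mu t^2}8 .$$
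By (5), the selected candidate $d$ has $\psi(d)\le f^\star-f(x_k)+\mu t^2/4$. Smoothness gives $f(x_{k+1})\le f(x_k)+\psi(d)/Q$. Hence
$$f(x_{k+1})-f^\star\le\Big(1-\frac1Q\Big)\frac{\mu t^2}2+\frac{\mu t^2}{4Q}=\frac{\mu t_{k+1}^2}2 .$$
Proposition 1 and a union bound over the iterations prove the accuracy claims.

An iteration of the randomized rule has at most $1+2M\Gamma^2\varepsilon^2/t_k^2$ blocks, each costing $2pq$ queries. Since $\sum_{k<T}t_k^{-2}\le2Q/\tau^2$, the total is at most
$$T+2pq\big(T+4QM\Gamma^2\varepsilon^2/\tau^2\big).$$
The count for the deterministic rule is immediate. If $\varepsilon=0$, forward differences along the $n$ coordinate axes with step $t/(8Q\sqrt n)$ determine $g$ within $\mu t/16$, which also gives (5). ∎

## V. Lower Bounds

We now show that the dependence of Theorem 1 on $m$, $\varepsilon$ and $\tau$ is necessary. For $m\ge2$ and $\lambda\ge2$, let $\mathcal G(\lambda)$ be the class of games with $f(0)-f^\star\le\mu R^2/2$ that satisfy Assumptions 1–5 with
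$$\mu=\nu=\tfrac12,\quad L=\tfrac32,\quad\sigma=0,\quad L_x=L_y=\kappa=C_0,\quad R_1=C_0\lambda\tag{8}$$
and $R_2=C_0\lambda/\tau$. Here $C_0$ is the absolute constant of Proposition 3. On this class, $M\le(C\lambda)^m$.

Let $N_{\rm det}$ be the least number of queries with which a deterministic leader succeeds on every game in the class, against every $\varepsilon$-IBR follower. Define $N_{\rm ran}$ likewise for a randomized leader who must succeed with probability at least $2/3$. We assume $R\ge200\tau$ and count the output as one extra query in the proofs.

Replacing $f_1$ by $\alpha^2f_1(x/\alpha,y/\alpha)$ and $r$ by $\alpha r(x/\alpha)$ multiplies $R$, $\tau$, $\varepsilon$ and $1/R_2$ by $\alpha$ and preserves (8). We may therefore choose the unit of length freely.

### A. A Family of Hard Games

We place exponentially many *keys* in the follower's space and attach a different leader action to each. The follower moves toward his key only when the leader is already well aligned with the corresponding action.

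Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For a vector $z$, write $\chi(z)=\chi(\|z\|)$. The first two derivatives of this function are bounded independently of the dimension. Let $K\ge2$ and $0<\eta\le\min\{1/100,1/(8K)\}$ be constants to be chosen, and put
$$\pi(x)=\chi(x/K)\,x,\qquad W=8K+4\lambda,\qquad\rho=\frac1{100W}.$$
Note that $\|\pi(x)\|\le2K$.

By a volume comparison, $B(0,\lambda)\subset\mathbb R^{m-1}$ contains $\lceil\lambda^{m-1}\rceil$ points at mutual distance at least $1$. Take $S$ of them, $w_1,\dots,w_S$, and any unit vectors $u_1,\dots,u_S\in\mathbb R^n$. The keys are $\bar y_j=(1,w_j)$. Writing $y=(y_1,y')$, define
$$\chi_j(y)=\chi\big(8(y-\bar y_j)\big),\qquad a(y)=y_1\Big[\chi\Big(\frac{y_1}{4K}\Big)\chi\Big(\frac{y'}{2\lambda}\Big)-\sum_j\chi_j(y)\Big],$$
$$H(x,y)=-\chi\Big(\frac x{2K}\Big)a(y)-\sum_j\chi_j(y)\langle u_j,\pi(x)\rangle .$$
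The leader's cost of depth $J$ is $f_1=\frac12\|x\|^2+H_J$, where $H_0=0$ and
$$H_J(x,y)=H(x,y)+\rho^2\sum_jH_{J-1}\Big(\frac{x-u_j}\rho,\frac{y-\bar y_j}\rho\Big).\tag{9}$$

The follower moves along the curves
$$\gamma_j(s)=\Big(s+(1-s)\chi\big(32(s-1)\big),\ \chi\big(4(s-1)\big)w_j\Big).$$
These satisfy $\gamma_j(s)=(s,0)$ for $s\le1/2$ and $\gamma_j(s)=\bar y_j$ for $|s-1|\le1/32$. A follower is specified by pairs $(j_i,v_i)$, $i=1,\dots,J$, with $\|v_i-u_{j_i}\|\le\eta$. Put $c_0=0$ and $c_i=c_{i-1}+\rho^{i-1}u_{j_i}$, and define
$$\pi_i(x)=\pi\Big(\frac{x-c_{i-1}}{\rho^{i-1}}\Big),\qquad s_i(x)=\langle v_i,\pi_i(x)\rangle,\qquad r(x)=\sum_{i=1}^J\rho^{i-1}\gamma_{j_i}(s_i(x)).\tag{10}$$
This is the best response for $f_2=\frac12\|y-r(x)\|^2$. The leader's cost does not depend on the pairs. Finally, let $\mathcal B_0=\mathbb R^n$ and $\mathcal B_i=B(c_i,\rho^{i-1}/100)$.

**Proposition 3.** *There are absolute constants $K$ and $C_0$ such that the following holds for every $\eta$ below an absolute constant. The game satisfies Assumptions 1–5 with the constants (8) and $R_2=C_0\lambda\rho^{1-J}$. It has $x^\star=c_J$ and $f(0)-f^\star\le1$. The balls $\mathcal B_i$ are nested, $s_i=0$ outside $\mathcal B_{i-1}$, and $|s_i-1|\le1/32$ on $\mathcal B_i$.*

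*Proof.* For $i\ge2$, the map $\pi_i$ vanishes outside $B(c_{i-1},2K\rho^{i-1})$. This ball contains $\mathcal B_i$ and lies inside $\mathcal B_{i-1}$. On $\mathcal B_i$ we have $\|\pi_i(x)-u_{j_i}\|\le1/100$, so $|s_i-1|\le1/100+1.01\eta\le1/32$. This proves the last sentence. The $i$th term of (10) is thus constant on $\mathcal B_i$, and at any point at most one term has nonzero derivatives. The bounds on $R_1$ and $R_2$ follow.

*The leader's cost.* The $\chi_j$ have disjoint supports, and $|a|\le8K$. For a unit vector $u$, the Hessian of $\langle u,\pi\rangle$ has norm $O(1/K)$. The Hessian of $\chi(x/2K)$ has norm $O(1/K^2)$. Fix $K$ so large that the former is at most $1/8$ and $\|\nabla^2_{xx}H\|\le1/2$. All first and second derivatives of $H$ are then bounded by an absolute constant. Moreover,
$$H(x,y)=-\langle u_j,x\rangle\quad\text{if }\|x\|\le2\text{ and }\|y-\bar y_j\|\le1/8.\tag{11}$$
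By induction, $H_J$ is supported in $B(0,4K)\times B(0,W)$. The $j$th copy in (9) is then supported in $B(u_j,1/200)\times B(\bar y_j,1/100)$. These sets are disjoint, and $H$ is linear near each of them. So every value of $\nabla^2H_J$ is a value of $\nabla^2H$, which gives Assumptions 1 and 5.

*One level.* Write $(j,v,s)=(j_1,v_1,s_1)$. If $|s-1|\le1/4$, the second component of $\gamma_j(s)$ is $w_j$. If $|s-1|\ge1/16$, its first component is $s$, and otherwise that component is within $1/16$ of $1$. Hence $\gamma_j$ stays at distance at least $1/4$ from all other keys, and for $|s|\le4K$,
$$\chi_j(\gamma_j(s))=\chi(8(s-1)),\qquad a(\gamma_j(s))=s\,[1-\chi(8(s-1))].$$
Since $s(x)=0$ for $\|x\|\ge2K$, we obtain
$$G(x)\triangleq H\big(x,\gamma_j(s(x))\big)=-s(x)+\chi\big(8(s(x)-1)\big)\langle v-u_j,\pi(x)\rangle .$$
The Hessians of the two terms have norms at most $1/4$ and $C\eta$. So $\|\nabla^2G\|\le1/2$ for small $\eta$. On $\mathcal B_1$ we have $G(x)=-\langle u_j,x\rangle$.

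*Induction on the depth.* At depth $0$ we have $r=0$ and $f=\frac12\|x\|^2$. For $J\ge1$, let tildes denote the game of depth $J-1$ built from the remaining pairs, and put $\tilde x=(x-u_j)/\rho$. Then $r(x)=\gamma_j(s(x))+\rho\tilde r(\tilde x)$. Inductively $\|\tilde r\|\le W$, because $4K+\lambda+\rho W\le W$. We claim that
$$H_J(x,r(x))=G(x)+\rho^2H_{J-1}(\tilde x,\tilde r(\tilde x)).\tag{12}$$
If $x\in\mathcal B_1$, then $r(x)=\bar y_j+\rho\tilde r(\tilde x)$ is within $1/100$ of $\bar y_j$, and (12) follows from (9) and (11). If $x\notin\mathcal B_1$, then $r(x)=\gamma_j(s(x))$. In this case $(x,r(x))$ lies outside the support of every copy in (9), and the last term of (12) is zero.

The last term of (12) is supported where $G$ is linear. By induction $\|\nabla^2f-I\|\le1/2$, which is Assumption 3. On $\mathcal B_1$ we have $f(x)=\rho^2\tilde f(\tilde x)-\frac12$. Hence $x^\star=c_J\in B(u_j,1/200)$ and $f(0)-f^\star\le\frac34\|c_J\|^2\le1$.

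It remains to check Assumption 4. On $\mathcal B_1$, both $D_2f_1(x,r(x))$ and $\nabla f(x)$ are $\rho$ times their counterparts in the smaller game, so the inequality is inherited with the same $\kappa$. Outside $\mathcal B_1$, the vector $D_2f_1=D_2H$ is bounded, while $\|\nabla f(x)\|\ge\frac12\|x-x^\star\|\ge1/400$. ∎

We fix a sufficiently small absolute $\eta$. Let $r_{<i}$ denote the sum of the first $i-1$ terms of (10). The lower bounds rest on the following consequence of Proposition 3:
$$s_i(x)\le\tfrac12\quad\Longrightarrow\quad x\notin\mathcal B_i\ \text{ and }\ r(x)=r_{<i}(x)+\rho^{i-1}(s_i(x),0).\tag{13}$$

### B. The Effect of Inexact Best Response

Call a family of unit vectors *$k$-spread* if every subfamily of at most $k$ vectors has a Gram matrix of norm at most $3/2$. Orthonormal families are $k$-spread for every $k$. A $k$-spread family of $S\ge2$ vectors also exists in $\mathbb R^d$ whenever $d\ge Ck\log S$. Indeed, a $d\times S$ matrix with independent entries $\pm d^{-1/2}$ then has restricted isometry constant of order $k$ at most $1/2$ with positive probability [19, Theorem 9.2].

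For a $k$-spread family and any $z$ with $\|z\|\le2K$,
$$\#\{j:|\langle u_j,z\rangle|\ge3K/\sqrt k\}<k,\tag{14}$$
since $k$ such indices would give $9K^2\le\frac32\|z\|^2\le6K^2$.

**Theorem 2.** *Let $0<\varepsilon\le\tau$ and $n\ge\min\{\lambda^{m-1},\,Cm(\log\lambda)\tau^2/\varepsilon^2\}$. Then*
$$N_{\rm ran}+1\ge c\,\lambda^{m-1}\varepsilon^2/\tau^2 .$$

*Proof.* Choose units with $\tau=1/100$, so that $R\ge2$. Take $J=1$, $S=\lceil\lambda^{m-1}\rceil$, and a $k$-spread family with $k=\lceil(3K/\varepsilon)^2\rceil$. Draw $j_1$ uniformly and let $v_1=u_{j_1}$. The follower answers $0$ when $|s_1(x)|\le\varepsilon$, and answers exactly otherwise. By (13), every answer is an $\varepsilon$-IBR.

Fix the random bits of a leader who makes $N$ queries, and run her with every answer equal to $0$. Mark $j$ if $|\langle u_j,\pi(x)\rangle|>\varepsilon$ at one of the resulting $N+1$ points. By (14), at most $(N+1)k$ indices are marked. If $j_1$ is unmarked, this run is the true run, and by (13) its output lies outside $\mathcal B_1=B(x^\star,\tau)$. Averaging over the random bits gives $(N+1)k/S\ge2/3$. ∎

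### C. Tightness of the Query Bounds

The remaining bounds hold for exact responses, and hence for every $\varepsilon$. Choose units with $R=2$, and let $J$ be the largest integer with $\rho^{J-1}\ge100\tau$. The games of depth $J$ then belong to $\mathcal G(\lambda)$, a successful output lies in $\mathcal B_J$, and
$$J\ge c\log(R/\tau)/\log\lambda .$$

**Theorem 3.** *If $n,m\ge C$, then*
$$N_{\rm det}\ge c\min\{n,\lambda^{m-1}\}\,\frac{\log(R/\tau)}{\log\lambda}.$$

*Proof.* Take $S=\min\{n,\lceil\lambda^{m-1}\rceil\}$ orthonormal vectors $u_j$. Divide the queries into phases of length $N_0=\lfloor\eta^2S\rfloor$. In phase $i$, answer each query $x$ with $r_{<i}(x)$.

At the end of the phase, let $\Pi$ project onto the span of the vectors $\pi_i(x)$ from that phase. Since $\sum_j\|\Pi u_j\|^2\le N_0$, some index $j_i$ has $\|\Pi u_{j_i}\|\le\eta$. Set $v_i=u_{j_i}-\Pi u_{j_i}$. Then $s_i=0$ at every query of the phase. By (13), these queries lie outside $\mathcal B_i$, and their answers are exact whatever pairs are chosen later.

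If there are at most $JN_0$ queries including the output, the output therefore lies outside $\mathcal B_J$. ∎

Against a randomized leader, we use the freedom in $v_i$ to limit the information in an exact response. Let $k_0=\lceil(12K)^2\rceil$. For $d\ge C$, fix a $k_0$-spread family in $\mathbb R^d$ of size $S=\lceil e^{\theta d}\rceil\le2^d$, where $\theta>0$ is an absolute constant. Let $\mathcal D_d$ be the law of $(j,v)$, where $j$ is uniform, $v=u_j+\xi$, and $\xi$ is an independent $\mathcal N(0,\frac{\eta^2}{4d}I)$ vector conditioned on $\|\xi\|\le\eta$.

**Proposition 4.** *Let $d\ge C$ and $N_0=\lfloor cd\rfloor$, with $c$ small enough. Suppose $(j,v)\sim\mathcal D_d$. A procedure that reads at most $N_0$ adaptively chosen linear functionals of $v$ and lists at most $k_0N_0$ indices includes $j$ with probability at most $1/3$.*

*Proof.* By Markov's inequality, $\|\xi\|\le\eta$ has probability at least $3/4$. It thus suffices to prove the bound $1/4$ without the conditioning. We may assume that the procedure is deterministic and uses exactly $N_0$ orthonormal functionals. Let $Y\in\mathbb R^{N_0}$ collect the readings.

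Given $j$ and the earlier readings, each reading is Gaussian with variance $\eta^2/(4d)$. Also $\mathbb E\|Y\|^2\le\mathbb E\|v\|^2\le2$. The Gaussian maximizes entropy for a given second moment, so the mutual information satisfies
$$I(j;Y)\le\frac{N_0}2\log\frac{8d}{\eta^2N_0}\le\frac{\theta d}{10}$$
for small $c$. By Fano's inequality for lists, the probability of listing $j$ is at most
$$\frac{I(j;Y)+\log2}{\log\big(S/(k_0N_0)\big)},$$
which is at most $1/4$ for large $d$. ∎

**Theorem 4.** *If $n,m\ge C$, then $N_{\rm ran}\ge c\min\{n,m\}\log(R/\tau)$.*

*Proof.* The class grows with $\lambda$, so take $\lambda=2$. Let $d=\min\{n,m-1\}$, embed $\mathbb R^d$ in $\mathbb R^n$, and draw the $J$ pairs independently from $\mathcal D_d$. Let $N_i$ count the queries in $\mathcal B_{i-1}\setminus\mathcal B_i$. Let $F_i$ be the event that $N_i<N_0$ and some query lies in $\mathcal B_i$.

Fix the leader's random bits and the first $i-1$ pairs. Simulate her by answering $r_{<i}(x)+\rho^{i-1}(s_i(x),0)$, and stop after $N_0$ queries in $\mathcal B_{i-1}$. This reads at most $N_0$ linear functionals of $v_i$. List every $j$ with $\langle u_j,\pi_i(x)\rangle\ge1/4$ at one of those queries. By (14), the list has at most $k_0N_0$ entries.

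On $F_i$, the true run has a first query with $s_i(x)>1/2$. By (13), all earlier answers agree with the simulation, and this query is among the first $N_0$ in $\mathcal B_{i-1}$. It satisfies
$$\langle u_{j_i},\pi_i(x)\rangle>1/2-2K\eta\ge1/4,$$
so $j_i$ is listed. Proposition 4 gives $\mathbb P(F_i)\le1/3$.

A successful output lies in $\mathcal B_i$, so $\mathbb P(N_i\ge N_0)\ge1/3$ for every $i$. Therefore $N_{\rm ran}+1\ge\sum_i\mathbb EN_i\ge JN_0/3$. ∎

**Corollary 1.** *Consider $\mathcal G(2)$ with $n,m\ge C$, $\varepsilon\le c\tau$ and $200\le R/\tau\le\exp(2^m)$. If $n\ge2^m$, then*
$$c\Big(m\log\frac R\tau+2^m\frac{\varepsilon^2}{\tau^2}\Big)\le N_{\rm ran}\le Cm\log\frac R\tau+C^m\frac{\varepsilon^2}{\tau^2},$$
$$c\,2^m\log\frac R\tau\le N_{\rm det}\le C^m\log\frac R\tau .$$
*If $\varepsilon=0$, then for all $n\ge C$,*
$$N_{\rm ran}=\Theta\Big(\min\{n,m\}\log\frac R\tau\Big),\qquad c\min\{n,2^m\}\le\frac{N_{\rm det}}{\log(R/\tau)}\le C\min\{n,C^m\}.$$

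*Proof.* On $\mathcal G(2)$, the numbers $Q$ and $\Gamma$ are absolute constants and $\log(MT)\le Cm$. Apply Theorem 1 with $\beta=1/3$ and Theorems 2–4. ∎

### D. Necessity of the Assumptions

The last theorem shows that Assumptions 4 and 5, and the exponential offline computation, are each needed to remove the dependence on $n$.

**Theorem 5.** *Let $n\ge C$ and $\varepsilon=0$. A randomized leader needs at least $cn$ queries in each of the following cases.*

1. *The follower is scalar and linear, Assumptions 1–5 hold with absolute constants and slack $\sigma>0$, $R=2\sigma$, and $\tau\le\sigma/4$.*
2. *The follower is scalar and linear, Assumptions 1–4 hold with absolute constants and $\sigma=0$, $R=2$, and $\tau\le1/4$.*
3. *The game belongs to $\mathcal G(\lambda)$, and the leader learns about $f_1$ only by evaluating it and its derivatives at no more than $\lambda^{m-1}/10$ points.*

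*Proof.* Draw $(j,v)\sim\mathcal D_n$. Distinct vectors of the spread family have inner product at most $1/2$, so they are at distance at least $1$.

1) Let $f_1=\frac12\|x\|^2-\sigma y$ and $r(x)=\langle v,x\rangle$. Then $x^\star=\sigma v$, so a successful output determines $j$. Each response is a linear functional of $v$, and Proposition 4 applies.

2) Let $r(x)=\langle v,x\rangle$ and
$$f_1(x,y)=\tfrac12\|x\|^2-y+\chi\big(16(y-1)\big)\sum_i\chi\big(16(x-u_i)\big)\big(y-\langle u_i,x\rangle\big).$$
The summands have disjoint supports, so $D_2f_1$ and $\nabla^2f_1$ are bounded. If $i\ne j$ and $\|x-u_i\|\le1/8$, then $r(x)\le5/8+2\eta<7/8$. Only the $j$th summand therefore contributes to $f$, and
$$f(x)=\tfrac12\|x\|^2-\langle v,x\rangle+\chi\big(16(\langle v,x\rangle-1)\big)\,\chi\big(16(x-u_j)\big)\langle v-u_j,x\rangle .$$
Thus $\|\nabla^2f-I\|\le C\eta\le1/2$. On $B(u_j,1/100)$ we have $f=\frac12\|x\|^2-\langle u_j,x\rangle$ and $D_2f_1(x,r(x))=0$. Hence $x^\star=u_j$. Outside this ball $\|\nabla f\|\ge1/200$, so Assumption 4 holds with $\sigma=0$. A successful output again determines $j$.

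3) Choose units with $\tau=1/100$. Use the game of depth one with a single key, attached to $u_j$, and with $v_1=v$. Draw the key uniformly from its $\lceil\lambda^{m-1}\rceil$ possible positions, independently of $(j,v)$.

Simulate a leader who makes fewer than $N_0$ queries, deleting the key's terms from $f_1$ and answering $(s_1(x),0)$. The simulation is independent of the key. So it evaluates $f_1$ within $1/4$ of the key with probability at most $1/10$. By the listing argument in Theorem 4, it queries or outputs a point with $s_1>1/2$ with probability at most $1/3$. If neither event occurs, the simulation is the true run, and the leader fails by (13). Her success probability is at most $13/30<2/3$. ∎

## VI. Conclusions

When the leader's cost is strongly convex in her own action, bounded sensitivity places the Stackelberg solution in a known set with $m$ parameters. This removes her own dimension from the number of responses she needs. For large $n$, that number is linear in $m$ if she randomizes and $\varepsilon/\tau\le C^{-m}$. It is exponential in $m$ if she is deterministic or if $\varepsilon/\tau$ is not exponentially small.

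Some gaps remain. The exponential factor lies between $\lambda^{m-1}$ and $(C\lambda)^m$, and the dependence on the condition number has not been optimized. When $R/\tau$ is doubly exponential in $m$, the randomized upper bound has $m+\log\log(R/\tau)$ in place of $m$. Finally, the factor $\log(R/\tau)$ in the lower bounds uses followers with $R_2$ of order $\lambda/\tau$, so smoother followers may allow superlinear local convergence.

## References

[1] Y. Li and S. Han. Solving strongly convex and smooth Stackelberg games without modeling the follower. arXiv:2303.06192, 2023.

[2] C. Maheshwari, J. Cheng, S. S. Sastry, L. Ratliff, and E. Mazumdar. Follower agnostic methods for Stackelberg games. arXiv:2302.01421, 2023.

[3] M. Fischer and D. Paccagnan. Black-box followers, white-box leaders: Partial zeroth-order methods for MPECs. arXiv:2605.16685, 2026.

[4] J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *ICML*, 2020.

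[5] Y. Wang, S. Du, S. Balakrishnan, and A. Singh. Stochastic zeroth-order optimization in high dimensions. arXiv:1710.10551, 2017.

[6] W. de Vazelhes, H. Zhang, H. Wu, X.-T. Yuan, and B. Gu. Zeroth-order hard-thresholding: Gradient error vs. expansivity. In *NeurIPS*, 2022.

[7] D. Golovin, J. Karro, G. Kochanski, C. Lee, X. Song, and Q. Zhang. Gradientless descent: High-dimensional zeroth-order optimization. arXiv:1911.06317, 2019.

[8] O. Sener and V. Koltun. Learning to guide random search. arXiv:2004.12214, 2020.

[9] P. Yue, L. Yang, C. Fang, and Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753, 2023.

[10] Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550, 2026.

[11] A. Bora, A. Jalal, E. Price, and A. G. Dimakis. Compressed sensing using generative models. In *ICML*, 2017.

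[12] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58, 1999.

[13] O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *J. Mach. Learn. Res.*, 18, 2017.

[14] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

[16] P. Mathé. Random approximation of Sobolev embeddings. *J. Complexity*, 7, 1991.

[17] D. Krieg. Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642, 2026.

[18] Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. In *NeurIPS*, 2015.

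[19] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
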